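# On regression over an ℓ_ρ ball, 1 < ρ < 2, with correlated predictors: a computational gap under planted clique conjectures

Claude

*Autonomous unpublished manuscript*

**Abstract:** In an orthogonal design, the nonnegative garrote estimates a vector in the unit $\ell_\rho$ ball, $1<\rho<2$, at the rate $(\log n/n)^{1-\rho/2}$. We study prediction over this ball with correlated predictors and standard normal errors. For Gaussian designs with at most $n^{\rho/2}$ latent factors and polynomially many predictors, we find the exponent of the minimax rate. Assuming the bipartite planted clique conjecture, we also find the best exponent attainable in polynomial time. For every $\rho\in(1,2)$ the two differ in an explicit range of dimensions. This is in contrast with $\rho=1$ and $\rho\ge2$, where fast, nearly minimax estimators exist for every design. For $\rho<4/3$, the ordinary planted clique conjecture gives a polynomial gap on another family of designs. Without any conjecture, we construct for every design a polynomial time estimator whose risk per observation is at most the power $\rho/2$ of the minimax one, up to a logarithmic factor.

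## 1. Introduction.

Ridge regression suits coefficient vectors with many small entries, and subset selection suits those with a few large ones. The nonnegative garrote of Breiman (1995) was designed for the situations in between. A natural description of these situations is the model

$$y=X\beta+\epsilon,\qquad \epsilon\sim N(0,I_n),\qquad \beta\in\Theta=\Big\{\beta\in\mathbf R^m:\sum_{j=1}^m|\beta_j|^\rho\le1\Big\},\tag{1}$$

with $1<\rho<2$. Throughout, $q=\rho/(\rho-1)>2$. For an estimator $\hat\mu=\hat\mu(X,y)$ of the mean, the largest expected model error and its minimax value are

$$R(\hat\mu,X)=\sup_{\beta\in\Theta}E\|\hat\mu-X\beta\|^2,\qquad R^*(X)=\inf_{\hat\mu}R(\hat\mu,X).$$

The design is held fixed in these expectations.

Mohammadi and van de Geer proved that if $X^TX=nI$, the garrote has risk of order at most $n^{\rho/2}(\log n)^{1-\rho/2}$. When $m$ is of order $n$, this is minimax up to a logarithmic factor (see Donoho and Johnstone (1994)). It is natural to ask whether some practical method is nearly minimax for every design.

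On both sides of the interval $1<\rho<2$ the answer is yes. For $\rho=1$, Zhang (2013) gave a polynomial time estimator within a logarithmic factor of $R^*(X)$ for every $X$. For $\rho\ge2$, an efficiently computable linear estimator has this property (Juditsky and Nemirovski (2018)). Inside the interval, the results that we know of concern the sequence model or well behaved designs; see Aolaritei et al. (2025) and Neykov (2026). The set $\Theta$ is convex and least squares over it is easy, so one might expect the same answer.

In this paper we show that, under the bipartite planted clique conjecture, the answer is no for every $\rho\in(1,2)$. The obstruction appears in a standard model for correlated predictors. Fix $1<\alpha\le q/2$ and put $m=\lceil n^\alpha\rceil$ and $r=\lfloor n^{\rho/2}\rfloor$. A *factor design* is

$$X=Z+L,\qquad L\in\mathcal L,\tag{2}$$

where $Z$ has independent $N(0,1)$ entries, and $\mathcal L$ is the set of $n\times m$ matrices of rank at most $r$ whose columns have length at most $\sqrt n$. We observe $X$, but not $L$. We prove that, with probability tending to one, the minimax risk is of order

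$$n^{\rho/2}+m^{2/q}$$

up to a logarithmic factor. At $\alpha=q/2$ this is already of the trivial order $n$. Adjusting for principal components and then solving one convex program gives risk at most

$$n^{1/2}m^{(\rho-1)/2}+m^{2/q},$$

again up to a logarithmic factor. Our main result is that, under the conjecture, no polynomial time estimator improves the second rate by any power of $n$. The two rates differ exactly when $\alpha<q/(4-\rho)$. At $\alpha=\rho q/4$, the minimax risk is still $n^{\rho/2+o(1)}$, as for the garrote in the orthogonal case, while the best polynomial time rate is $n^{1/2+\rho^2/8+o(1)}$.

We also bound the gap for arbitrary designs. We give a polynomial time estimator with $R(\hat\mu,X)/n$ at most $(R^*(X)/n)^{\rho/2}$, up to a logarithmic factor. Under the conjecture, the exponent $\rho/2$ cannot be raised above $(2+\rho)/4$. For arbitrary designs we do not determine the best exponent between these two values.

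## 2. Rates of convergence without orthogonality.

We write $x_j$ for the columns of $X$, and assume $m\ge2$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\lambda_1\ge\lambda_2\ge\cdots$ denote eigenvalues. Positive constants $c,C$ depend only on $\rho$ and, for factor designs, on $\alpha$. No conjecture is used in this section.

Our first lemma bounds the minimax risk from below by means of ellipsoids contained in $\Theta$. Put

$$\Omega=\Big\{\omega\in[0,\infty)^m:\sum_j\omega_j^{q/(q-2)}\le1\Big\},\qquad M_\omega=\sum_j\omega_jx_jx_j^T.$$

**Lemma 1.** *For every $X$, $\omega\in\Omega$ and $1\le d\le n$,*

$$R^*(X)\ge\tfrac17\min\{d,\lambda_d(M_\omega)\}.$$

**Proof.** Since $q/(q-2)=\rho/(2-\rho)$, Hölder's inequality shows that $(\omega_j^{1/2}b_j)_j\in\Theta$ whenever $\|b\|\le1$. Hence $X\Theta$ contains a centered $d$-dimensional ball of squared radius $\lambda_d(M_\omega)$.

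In orthonormal coordinates this ball contains $\{-t,t\}^d$, where $t^2=\min\{1,\lambda_d(M_\omega)/d\}$. Give these points the uniform prior. In each coordinate, any estimator misses the sign with probability at least $\Phi(-t)\ge\Phi(-1)>1/7$, and its squared error is then at least $t^2$. □

We now define the estimators. Let $U$ be a subspace of $\mathbf R^n$ not depending on $y$, let $Q$ be the projection onto $U^\perp$, and put $\tilde x_j=Qx_j$. Choose $\hat\beta\in\Theta$ minimizing the convex function

$$D(b)=\max_{j:\,\tilde x_j\ne0}\frac{|\tilde x_j^T(y-Xb)|}{\|\tilde x_j\|}$$

over $\Theta$, up to an additive error of 1. An empty maximum is zero. Set

$$\hat\mu_U=(I-Q)y+QX\hat\beta,\qquad W_U=\sum_j\|\tilde x_j\|^{q-2}\tilde x_j\tilde x_j^T.$$

The criterion $D$ is that of the Dantzig selector (Candès and Tao (2007)) and of the polyhedral estimates of Juditsky and Nemirovski (2020). Copying the data on a well chosen subspace is the device of Zhang (2013). The next lemma gives two ways of judging $U$.

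**Lemma 2.** *(a) For every $X$ and $U$,*

$$R(\hat\mu_U,X)\le\dim U+C(\log m)^{1-\rho/2}\|W_U\|^{\rho-1}.$$

*(b) Suppose that $\|\tilde x_j\|\le a$ for all $j$. Suppose also that for every $v\in U^\perp$ we can write $X^Tv=h+g$, with $\|h\|^2\le b_1\|v\|^2$ and $\|g\|_q^2\le b_2\|v\|^2$. Then*

$$R(\hat\mu_U,X)\le\dim U+C(a^2\log m)^{1-\rho/2}b_1^{\rho-1}+16b_2.$$

**Proof.** Put $\Delta=QX(\hat\beta-\beta)$. The loss equals $\|(I-Q)\epsilon\|^2+\|\Delta\|^2$, and the first term has mean $\dim U$.

Let $\zeta=2D(\beta)+1$. Since $D(\beta)$ is a maximum of at most $m$ absolute standard normal variables, $E\zeta^{2-\rho}\le C(\log m)^{1-\rho/2}$. The definition of $\hat\beta$ and Hölder's inequality give

$$|x_j^T\Delta|\le\zeta\|\tilde x_j\|\ \text{ for all }j,\qquad \|\Delta\|^2=(\hat\beta-\beta)^TX^T\Delta\le2\|X^T\Delta\|_q.\tag{3}$$

As $x_j^T\Delta=\tilde x_j^T\Delta$, it follows that

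$$\|\Delta\|^{2q}\le2^q\zeta^{q-2}\|W_U\|\,\|\Delta\|^2.$$

This proves (a), because $1/(q-1)=\rho-1$ and $(q-2)/(q-1)=2-\rho$.

For (b), write $X^T\Delta=h+g$. By (3), $|x_j^T\Delta|\le\min\{\zeta a,|h_j|\}+|g_j|$. Therefore

$$\|\Delta\|^2\le2\big\{(\zeta a)^{q-2}b_1\|\Delta\|^2\big\}^{1/q}+2b_2^{1/2}\|\Delta\|.$$

One of the two terms is at least $\|\Delta\|^2/2$. Hence $\|\Delta\|^2\le4^\rho(\zeta a)^{2-\rho}b_1^{\rho-1}+16b_2$, and we take expectations. □

The matrix $W_U$ is controlled by a multiple of some $M_\omega$, so Lemmas 1 and 2 can be played against each other. To choose $U$ we use the convex relaxation for subspace approximation studied by Deshpande, Tulsiani and Vishnoi (2011).

**Theorem 1.** *Let $1<\rho<2$. There is a polynomial time estimator such that, for every design $X$ in the model (1),*

$$\frac{R(\hat\mu,X)}{n}\le C(\log m)^{1-\rho/2}\Big(\frac{R^*(X)}{n}\Big)^{\rho/2}.$$

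**Proof.** We may assume $X\ne0$. Write $R^*=R^*(X)$. For each $d=0,\dots,n$, minimize the convex function

$$\phi(A)=\big\|(x_j^TAx_j)_{j\le m}\big\|_{q/2}\quad\text{over}\quad 0\preceq A\preceq I,\quad \operatorname{tr}A=n-d,$$

up to the additive error $\min\{1,\max_j\|x_j\|^2\}$. This error is at most $7R^*$ by Lemma 1.

Let $U_1$ be spanned by the eigenvectors of the solution $A$ with eigenvalues below $1/2$. Then $\dim U_1\le2d$, and the projection $Q_1$ onto $U_1^\perp$ satisfies $Q_1\preceq2A$. Put

$$a_j=\|Q_1x_j\|,\qquad W=\sum_ja_j^{q-2}x_jx_j^T.$$

Let $U(d)$ be spanned by $U_1$ and the leading $d$ eigenvectors of $W$. Among these $n+1$ subspaces, choose $U$ minimizing

$$\dim U+(\log m)^{1-\rho/2}\|W_U\|^{\rho-1},\tag{4}$$

and use $\hat\mu_U$. Only eigendecompositions and approximate convex minimizations are required.

By Lemma 2(a), it suffices to bound (4) for one $d$. If $7R^*\ge n$, take $d=n$, for which (4) equals $n\le 7R^*$. Otherwise take $d=\lfloor7R^*\rfloor$. Lemma 1 gives

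$$\lambda_{d+1}(M_\omega)\le7R^*\quad\text{for all }\omega\in\Omega.\tag{5}$$

The exponent conjugate to $q/2$ is $q/(q-2)$, so $\phi(A)=\max_{\omega\in\Omega}\operatorname{tr}(AM_\omega)$. By the minimax theorem and (5),

$$\min_A\phi(A)=\max_{\omega\in\Omega}\sum_{i>d}\lambda_i(M_\omega)\le7nR^*.$$

Thus $w=\|(a_j)_j\|_q$ satisfies $w^2\le2\phi(A)\le28nR^*$.

If $w=0$, then $W=0$. Otherwise $W=w^{q-2}M_\omega$, where $\omega_j=(a_j/w)^{q-2}$ defines a point of $\Omega$. For $U=U(d)$ we have $\|\tilde x_j\|\le a_j$, so $W_U\preceq QWQ$. Using (5) again,

$$\|W_U\|\le\lambda_{d+1}(W)\le7R^*w^{q-2}.$$

In both cases (4) is at most $21R^*+C(R^*)^{\rho/2}(n\log m)^{1-\rho/2}$. The first term is absorbed by the second, since $R^*\le n$. □

For factor designs we can be precise. We use the following fact (Davidson and Szarek (2001)). If $N\ge k$, then with probability at least $1-2e^{-t^2/2}$ all singular values of an $N\times k$ standard Gaussian matrix lie in

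$$\big[\sqrt N-\sqrt k-t,\ \sqrt N+\sqrt k+t\big].\tag{6}$$

Let $\hat U$ be the span of the leading $r$ eigenvectors of $XX^T$. Adjustment for principal components is familiar in factor models; see Kneip and Sarda (2011).

**Lemma 3.** *In the design (2), the following hold with probability tending to one, uniformly in $L\in\mathcal L$.*

*(i) $\|x_j\|\le3\sqrt n$ for all $j$.*

*(ii) For every $v\in\mathbf R^n$ we have $Z^Tv=h+g$, with $\|h\|^2\le Cn\|v\|^2$ and $\|g\|_q^2\le Cm^{2/q}\|v\|^2$.*

*(iii) $\|L^Tv\|^2\le C\sqrt{mn}\,\|v\|^2$ for every $v\in\hat U^\perp$.*

**Proof.** Part (i) follows from (6) and a union bound.

For (ii), apply (6) to every submatrix $Z_I$ with $i$ columns, taking $t^2=2n+2i\log(em/i)$. With probability at least $1-2me^{-n}$,

$$\|Z_I\|^2\le C\{n+i\log(em/i)\}\quad\text{for all } I,\text{ where } i=|I|.$$

The function $i\log(em/i)$ increases on $[1,m]$. Let $i_0$ be the largest integer in this interval at which it is at most $n$. Let $h$ retain the $i_0$ entries of $Z^Tv$ that are largest in absolute value. Then $\|h\|^2\le Cn\|v\|^2$. For $i>i_0$, the $i$th largest squared entry is at most $C\log(em/i)\|v\|^2$. Since $\sum_{i\le m}\log^{q/2}(em/i)\le Cm$, the remainder $g$ has the stated bound.

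For (iii), choose an $m\times r$ matrix $V$ with orthonormal columns and $L=LVV^T$. Then

$$XX^T=XVV^TX^T+mI+E,\qquad E=ZZ^T-mI-ZVV^TZ^T.$$

By (6), $\|ZV\|\le3\sqrt n$ and $\|E\|\le C\sqrt{mn}$ with probability tending to one. The matrix $XVV^TX^T$ has rank at most $r$, so $\lambda_{r+1}(XX^T)\le m+\|E\|$. A unit vector $v\in\hat U^\perp$ therefore satisfies $\|V^TX^Tv\|^2\le2\|E\|$. Hence

$$\|L^Tv\|=\|V^TL^Tv\|\le(2\|E\|)^{1/2}+\|ZV\|\le C(mn)^{1/4}.\qquad\square$$

**Theorem 2.** *Let $1<\rho<2$ and $1<\alpha\le q/2$. In the design (2), with probability tending to one uniformly in $L\in\mathcal L$,*

$$c\{n^{\rho/2}+m^{2/q}\}\le R^*(X)\le C\{n^{\rho/2}(\log n)^{1-\rho/2}+m^{2/q}\},$$

*and the polynomial time estimator $\hat\mu_{\hat U}$ satisfies*

$$R(\hat\mu_{\hat U},X)\le C\{n^{1/2}m^{(\rho-1)/2}(\log n)^{1-\rho/2}+m^{2/q}\}.$$

**Proof.** On the event of Lemma 3, apply Lemma 2(b) with $a=3\sqrt n$ and $b_2=Cm^{2/q}$. For $U=\hat U$ we may take $b_1=C\sqrt{mn}$, which gives the last assertion. For $U$ equal to the column space of $L$ we may take $b_1=Cn$. This bounds $R^*(X)$ from above, because for fixed $X$ the infimum defining $R^*(X)$ includes $\hat\mu_U$ for every subspace $U$.

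For the lower bound, use Lemma 1 with $\omega_j=|I|^{1-2/\rho}$ on a set $I$ of columns and $\omega_j=0$ elsewhere. Adding $L$ shifts the indices of singular values by at most $r$.

If $I$ consists of the first $2r$ columns, then (6) shows that, with probability tending to one, $X_I$ has $r$ singular values above $\sqrt n/2$. Hence

$$R^*(X)\ge c\min\{r,\,nr^{1-2/\rho}\}\ge cn^{\rho/2}.$$

If $I$ consists of all columns, apply (6) to the first $\lfloor n/4\rfloor$ rows of $Z$. Then $X$ has $\lfloor n/4\rfloor-r$ singular values above $\sqrt m/4$. Hence $R^*(X)\ge c\min\{n,m^{2/q}\}\ge cm^{2/q}$. □

## 3. Optimality among polynomial time estimators.

The two upper bounds of Theorem 2 differ because principal components miss the weak factors. We now show that this loss is shared by all fast methods, including those that use $y$ to look for the factors. We use the following conjectures, in the weak form that rules out only tests whose two error probabilities both tend to zero.

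**Conjecture BPC** (bipartite planted clique; see Brennan and Bresler (2020)). *Let $n$ and $N$ be polynomially related, $\kappa=o(\sqrt n)$ and $K=o(\sqrt N)$. Under the null hypothesis, we observe an $n\times N$ matrix of independent fair bits. Under the alternative, a uniformly chosen $\kappa\times K$ submatrix is set to one. No randomized polynomial time test has both error probabilities tending to zero.*

**Conjecture PC** (planted clique). *The same holds for testing a random graph $G(N,1/2)$ against such a graph with a uniformly placed clique of size $o(\sqrt N)$.*

A polynomial time estimator may be randomized, and reads its input to polynomially many digits. Fixed constants such as $\rho$ are available to any precision. We describe our reductions in exact arithmetic. The continuous inputs that they pass to the estimator have bounded marginal densities. Computing these with polynomially many extra digits therefore reproduces the digits that are read, with probability tending to one; compare Ma and Wu (2015).

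We first record two standard transformations (Ma and Wu (2015), Brennan and Bresler (2019)). Put $\gamma=1/\log n$, and let $1_S$ be the indicator vector of $S$. A *Gaussian matrix with mean $M$* is $M$ plus a matrix of independent $N(0,1)$ entries.

**Lemma 4.** *Let $n$ be large and $N$ polynomial in $n$. For any $t\in[0,1]$, an $n\times N$ matrix of bits can be mapped in randomized polynomial time to a pair $G^+,G^-$ with the following properties, up to total variation distance $o(1)$.*

*(i) If the bits are independent and fair, $G^+$ and $G^-$ are independent Gaussian matrices with mean zero.*

*(ii) If a submatrix $S\times T$ has been set to one, they are independent Gaussian matrices with mean $t\gamma1_S1_T^T/\sqrt2$.*

**Proof.** Let $\varphi$ be the standard normal density. Let $p_1$ be the $N(\gamma,1)$ density conditioned on $(-\infty,\frac12\log n]$. The removed mass is at most $e^{-c\log^2n}$. On this half-line $\varphi(x-\gamma)/\varphi(x)\le e^{1/2}$, so $p_0=2\varphi-p_1$ is a density for large $n$.

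Replace each bit $i$ by an independent draw from $p_i$, using rejection sampling. Up to total variation distance $o(1)$, the result $G$ is a Gaussian matrix with mean zero in case (i) and mean $\gamma1_S1_T^T$ in case (ii). With fresh standard Gaussian matrices $Z',Z''$, put

$$G^\pm=\big(tG+\sqrt{1-t^2}\,Z'\pm Z''\big)/\sqrt2.\qquad\square$$

Write $\psi=n^{1/2}m^{(\rho-1)/2}$ and fix $\eta>0$. We shall rule out polynomial time estimators for which, in the model (1) and (2),

$$\sup_{L\in\mathcal L}\ \sup_{\beta\in\Theta}P\big(\|\hat\mu-X\beta\|^2>n^{-\eta}\psi\big)\to0.\tag{7}$$

Here the probability is over $Z$, $\epsilon$ and any randomization of the estimator.

Choose $0<\delta<\min\{\eta/2,(\alpha-1)/4,(2-\rho)/4\}$, and set

$$\kappa=\lfloor n^{1/2-\delta}\rfloor,\qquad k=\lfloor m^{1/2}n^{-\delta}\rfloor,\qquad J=\lfloor k^{\rho-1}/2\rfloor,\qquad \tau=\frac{\gamma^2\kappa}{4n}.$$

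Since $\alpha(\rho-1)\le\rho/2$, we have $J=O(n^{\rho/4})$. Also $Jn\tau$ is of order $\psi n^{-\rho\delta}/\log^2n$. Consequently

$$k\tau\to\infty,\qquad J\tau\to0,\qquad \frac{Jk}{m}\to0,\qquad \frac{n\tau}{J\log^2n}\to\infty,\qquad n^{-\eta}\psi=o(Jn\tau).\tag{8}$$

Let $f_1,\dots,f_J$ be $N(0,\tau I_n)$ vectors and $T_1,\dots,T_J$ uniform $k$-subsets of $\{1,\dots,m\}$. Let $z\sim N(0,I_n)$. All of these are independent of each other and of $Z$. Consider

$$X=Z+\sum_{i=1}^Jf_i1_{T_i}^T,\qquad y_0=f+z,\qquad f=\sum_{i=1}^Jf_i.\tag{9}$$

The error allowed in (7) may be much larger than the squared length of one factor. Nevertheless, the next lemma shows that an estimator satisfying (7) is noticeably correlated with $f_1$.

**Lemma 5.** *There is $\sigma\in\Sigma=\{1+i/n:0\le i\le n\}$, depending only on $T_1,\dots,T_J$, with the following property. If an estimator satisfies (7), then $\hat\mu=\hat\mu(X,y_0/\sigma)$ satisfies, in the model (9),*

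$$\frac{f_1^T\hat\mu}{\|\hat\mu\|}=(1+o_P(1))\sqrt{n\tau/J}.$$

**Proof.** Let $F$ have columns $f_i$, let $V$ have columns $1_{T_i}$, and let $\mathbf 1\in\mathbf R^J$ be the vector of ones. Put

$$\Gamma=(\tau^{-1}I+V^TV)^{-1},\qquad s=\mathbf 1^T\Gamma\mathbf 1,\qquad \sigma=\min\Big\{2,\frac{\lceil n\sqrt{1+s}\rceil}{n}\Big\},\qquad \beta=\frac{V\Gamma\mathbf 1}{\sigma}.$$

We first show that $\beta\in\Theta$ with probability tending to one. The sets other than $T_i$ cover at most $Jk\le m/4$ indices for large $n$. By Hoeffding's inequality for sampling without replacement, with probability at least $1-Je^{-k/8}$ every $T_i$ has at least $k/2$ elements belonging to no other set. On this event $V^TV\succeq(k/2)I$, so

$$s\le2J/k\le1,\qquad \|\beta\|^2\le\mathbf 1^T\Gamma V^TV\Gamma\mathbf 1\le s.$$

The vector $\beta$ has at most $Jk$ nonzero entries. Therefore

$$\|\beta\|_\rho\le(Jk)^{1/\rho-1/2}(2J/k)^{1/2}=\sqrt2\,(Jk^{1-\rho})^{1/\rho}\le1.$$

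Next, (6) gives $\|F\|^2\le4n\tau$ with probability tending to one. Then $L=FV^T$ has rank at most $J\le r$, and its squared column lengths are at most $4n\tau J\le n$. Thus $L\in\mathcal L$.

Now condition on a value of $V$ in the above event. The rows of $(F,X)$ are independent and jointly normal. Given a row $x$ of $X$, the corresponding row of $F$ has law $N(\Gamma V^Tx,\Gamma)$. Hence

$$f=\sigma X\beta+w,\qquad w\sim N(0,sI_n)\text{ independent of }X.$$

It follows that $y_0/\sigma=X\beta+(w+z)/\sigma$. This noise is normal and independent of $X$, with covariance $(1+O(1/n))I_n$. Its law is within $O(n^{-1/2})$ of $N(0,I_n)$ in total variation.

So the law of $(X,y_0/\sigma)$ is within $O(n^{-1/2})$ of the law of $(X,X\beta+\epsilon)$, where $\epsilon\sim N(0,I_n)$ is independent of $(Z,F)$. To the latter pair we may apply (7), conditionally on $F$. By (8), this gives $\|\hat\mu-X\beta\|^2=o_P(Jn\tau)$. Also $\|w\|^2=O_P(nJ/k)=o_P(Jn\tau)$. Removing the conditioning, we conclude that

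$$u=\sigma\hat\mu-f\quad\text{satisfies}\quad\|u\|^2=o_P(Jn\tau).$$

Permuting the pairs $(f_i,T_i)$ changes neither their joint law nor $X$, $y_0$, $f$ and $\sigma$. The variables $Y_i=(f_i^Tu)^2$ are therefore exchangeable, and $E(Y_1/\sum_iY_i)\le1/J$, with $0/0=0$. By Markov's inequality,

$$(f_1^Tu)^2=O_P\big(\|F\|^2\|u\|^2/J\big)=o_P(n^2\tau^2).$$

Finally, $f_1^Tf=(1+o_P(1))n\tau$ because $J=o(n)$, and $\|f\|^2=(1+o_P(1))Jn\tau$. The result follows from $\sigma\hat\mu=f+u$. □

Several ingredients of the next proof come from earlier work. Berthet and Rigollet (2013) connected planted cliques with sparse principal components, and the random rotation below is due to Brennan and Bresler (2019). Regressing one variable on the others to find a spike is the idea of Bresler, Park and Persu (2018). Computational gaps for prediction under exact sparsity were studied by Zhang, Wainwright and Jordan (2014), Kelner et al. (2024) and Buhai, Ding and Tiegel (2024). Their parameter sets are not convex.

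One planted factor supplies a signal of squared length only about $\sqrt n$, which is below the minimax risk in Theorem 2. We therefore hide it among $J-1$ factors generated by the test itself. By Lemma 5, an accurate estimator cannot neglect the one factor that the test does not know.

**Theorem 3.** *Assume Conjecture BPC. Let $1<\rho<2$, $1<\alpha\le q/2$ and $\eta>0$. Every polynomial time estimator satisfies, in the model (1) and (2),*

$$\limsup_{n\to\infty}\ \sup_{L\in\mathcal L}\ \sup_{\beta\in\Theta}P\big(\|\hat\mu-X\beta\|^2>n^{1/2-\eta}m^{(\rho-1)/2}\big)>0.$$

**Proof.** Suppose that a polynomial time estimator satisfies (7). We construct a test for a planted $\kappa\times(k+1)$ submatrix $S\times T$ in an $n\times(m+1)$ matrix of bits.

Draw $\xi\sim\chi_n^2$ and apply Lemma 4 with $t=\min\{1,\sqrt{\xi/(2n)}\}$. Multiply both outputs on the left by the same uniformly random orthogonal matrix $O$, and again call them $G^\pm$.

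Draw $(f_i,T_i)$ for $2\le i\le J$ as in (9). Write $G_j^\pm$ for the $j$th column, and $G_{-j}^+$ for $G^+$ with that column deleted. For every $j\le m+1$ and $\sigma\in\Sigma$, compute

$$\hat\mu_{j,\sigma}=\hat\mu\Big(G_{-j}^++\sum_{i=2}^Jf_i1_{T_i}^T,\ \ \frac1\sigma\Big(G_j^++\sum_{i=2}^Jf_i\Big)\Big).$$

Reject the null hypothesis if, for some $j$ and $\sigma$,

$$(G_j^-)^T\hat\mu_{j,\sigma}>\|\hat\mu_{j,\sigma}\|\log n.\tag{10}$$

This takes polynomial time. In the analysis we may disregard total variation errors of size $o(1)$.

Under the null hypothesis, $G^-$ is standard Gaussian and independent of all the $\hat\mu_{j,\sigma}$. The rejection probability is at most $(m+1)(n+1)e^{-\log^2n/2}$, which tends to zero.

Under the alternative, given $(S,T,\xi,O)$, the matrices $G^\pm$ are independent and Gaussian with mean $f_1 1_T^T$, where

$$f_1=t\gamma\,O1_S/\sqrt2.$$

The direction of $f_1$ is uniform and independent of $(\xi,T)$. Moreover $\|f_1\|^2=\tau\xi$ unless $\xi>2n$, which has probability $o(1)$. We may thus take $f_1\sim N(0,\tau I_n)$, independent of $T$ and of the noise in $G^\pm$.

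For the analysis only, choose $j$ uniformly from $T$. After column $j$ is deleted, $T\setminus\{j\}$ becomes a uniform $k$-subset $T_1$ of $\{1,\dots,m\}$. The input of $\hat\mu_{j,\sigma}$ is then $(X,y_0/\sigma)$ from (9). Also $G_j^-$ equals $f_1$ plus independent standard normal noise. For the value of $\sigma$ in Lemma 5,

$$\frac{(G_j^-)^T\hat\mu_{j,\sigma}}{\|\hat\mu_{j,\sigma}\|}=(1+o_P(1))\sqrt{n\tau/J}+O_P(1).$$

By (8), this exceeds $\log n$ with probability tending to one. Both error probabilities tend to zero, contradicting the conjecture. □

Say that an estimator *attains the exponent* $e$ if, for every $\eta>0$, $R(\hat\mu,X)\le n^{e+\eta}$ with probability tending to one, uniformly in $L\in\mathcal L$.

**Corollary 1.** *Let $1<\rho<2$ and $1<\alpha\le q/2$. In the design (2), $R^*(X)=n^{e^*+o_P(1)}$, where*

$$e^*=\max\Big\{\frac\rho2,\ \frac{2\alpha}q\Big\}.$$

*Under Conjecture BPC, the least exponent attained in polynomial time is*

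$$e_{\rm poly}=\max\Big\{\frac{1+\alpha(\rho-1)}2,\ \frac{2\alpha}q\Big\}.$$

*We have $e_{\rm poly}>e^*$ if and only if $\alpha<q/(4-\rho)$.*

**Proof.** Theorem 2 gives $e^*$ and shows that $e_{\rm poly}$ is attained. It also excludes exponents below $2\alpha/q$. By Markov's inequality, an exponent below $(1+\alpha(\rho-1))/2$ would imply (7) for some $\eta>0$, and Theorem 3 excludes this. The last assertion follows by comparing the two formulas. □

**Corollary 2.** *Assume Conjecture BPC. Let $1<\rho<2$, $m=\lceil n^{\rho q/4}\rceil$ and $\eta>0$. For every polynomial time estimator and infinitely many $n$, there is a fixed $n\times m$ design, with columns of length at most $3\sqrt n$, such that*

$$R^*(X)\le Cn^{\rho/2}(\log n)^{1-\rho/2},\qquad R(\hat\mu,X)\ge n^{\rho/2+(2-\rho)^2/8-\eta}.$$

*In particular, the exponent $\rho/2$ of $R^*(X)/n$ in Theorem 1 cannot be replaced by any number above $(2+\rho)/4$, whatever power of $\log m$ is allowed.*

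**Proof.** Since $\rho q=\rho+q>4$, the value $\alpha=\rho q/4$ lies in $(1,q/2)$. For this value, $m^{2/q}$ has order $n^{\rho/2}$ and $\psi$ has order $n^{1/2+\rho^2/8}$.

Apply Theorem 3 with $\eta/2$. For some $p>0$ and infinitely many $n$, there are $L$ and $\beta$ for which the probability in that theorem is at least $2p$. With probability at least $p$ over $Z$, the conditional probability given $Z$ is at least $p$, and then $R(\hat\mu,X)\ge p\,n^{-\eta/2}\psi$. For large $n$ this event meets the events of Lemma 3 and Theorem 2, which gives the design.

The last assertion follows from $\rho^2/8-1/2=(\rho/2-1)(2+\rho)/4$. □

Theorem 3 uses rectangular instances of the planted clique problem. For $\rho<4/3$, the ordinary conjecture already implies a polynomial gap. The design in the next proof consists of the interactions between two groups of binary variables.

**Theorem 4.** *Assume Conjecture PC. Let $1<\rho<4/3$ and*

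$$0<\eta<\eta_0=\min\{(\rho-1)/2,\ 1/2-2/q\}.$$

*No polynomial time estimator satisfies $R(\hat\mu,X)\le n^\eta R^*(X)$ for all large $n$ and all $n\times n^2$ designs.*

**Proof.** Suppose that there is such an estimator. Choose $0<\delta<(\eta_0-\eta)/5$ and put

$$\kappa=\lfloor n^{1/2-\delta}\rfloor,\qquad \theta=n^{-2\delta},\qquad \nu=\theta(\kappa/2)^{-2/q}.$$

Then $\nu^2\le Cn^{-2/q}$. We test for a clique of size $4\kappa$. Split the vertices into four groups of size $n$, discarding at most three. With probability tending to one, a planted clique meets the groups in sets $S,T,T',T''$ with sizes in $[\kappa/2,2\kappa]$. We condition on such sets.

Let $A$ and $B$ be the $\pm1$ adjacency matrices between the first group and, respectively, the second and third. Define

$$X_{i,(j,j')}=\nu A_{ij}B_{ij'}.$$

Apply Lemma 4, with $t=\sqrt2\,\theta/\gamma$, to the edges between the first and fourth groups. For each $j$ compute $\hat\mu(X,G_j^+)$, and reject as in (10). Under the null hypothesis the rejection probability tends to zero, as before.

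We bound $R^*(X)$ under the alternative. Consider an $N\times p$ matrix, $N\le p\le N^C$, whose rows are independent and identically distributed, with entries $\pm1$ and identity second moment matrix. With probability tending to one, every submatrix with at most $cN/\log^4p$ columns has squared norm at most $2N$ (Foucart and Rauhut (2013), Theorem 12.31). Splitting into groups, every submatrix with $N$ columns has squared norm at most $CN\log^4p$. By separating the $N$ largest entries, we see that the transpose maps each $v$ to $h+g$, where

$$\|h\|^2\le CN\log^4p\,\|v\|^2,\qquad \|g\|_\infty^2\le C\log^4p\,\|v\|^2.\tag{11}$$

Let $A^0,B^0$ be the matrices before planting, and let $X^0$ have entries $A^0_{ij}B^0_{ij'}$. We apply (11) to $X^0$, and to the rows $S$ of $A^0$ and of $B^0$.

Take $v\perp1_S$, and write $v=v_S+v_{S^c}$ according to its coordinates. Then $X^Tv_{S^c}=\nu(X^0)^Tv_{S^c}$. The $(j,j')$ entry of $X^Tv_S/\nu$ equals

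$$\begin{cases}((X^0)^Tv_S)_{(j,j')}& j\notin T,\ j'\notin T',\\ ((B^0)^Tv_S)_{j'}& j\in T,\ j'\notin T',\\ ((A^0)^Tv_S)_{j}& j\notin T,\ j'\in T',\\ 0& j\in T,\ j'\in T'.\end{cases}$$

In the two middle cases, each entry is repeated at most $2\kappa$ times. So Lemma 2(b) applies with $U$ spanned by $1_S$, with $a^2=\nu^2n$, and with

$$b_1=C\nu^2n\log^4n,\qquad b_2=C\nu^2\big\{n^{4/q}+\kappa^{2/q}(\kappa+n^{2/q})\big\}\log^4n.$$

With probability tending to one, therefore,

$$R^*(X)\le C\big(n^{1-\rho/2}+n^{2/q}+n^{1/2-1/q}\big)\log^4n\le Cn^{1/2-\eta_0}\log^4n.$$

In particular $n^\eta R^*(X)=o(\theta^2\kappa)$.

Now take $\beta=\theta\,1_{T\times T'}/(\nu|T||T'|)$. Then $\|\beta\|_\rho=(\theta/\nu)(|T||T'|)^{-1/q}\le1$. The vector $X\beta$ equals $\theta$ on $S$, and

$$E\|X\beta-\theta1_S\|^2\le\frac{\theta^2n}{|T||T'|}=O(n^{-2\delta}).$$

For $j\in T''$, the column $G_j^+$ has law $N(\theta1_S,I)$ and is independent of $X$. Hence $(X,G_j^+)$ is within $o(1)$ in total variation of $(X,X\beta+\epsilon)$. By the assumed risk bound and Markov's inequality,

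$$\|\hat\mu(X,G_j^+)-\theta1_S\|=o_P(\theta\sqrt\kappa).$$

The normalized statistic in (10) is then $(1+o_P(1))\theta|S|^{1/2}+O_P(1)$. It exceeds $\log n$ with probability tending to one, which contradicts the conjecture. □

**Remark 1.** The lower bounds place no restriction on the form of the estimator. They cover the garrote with any polynomial time initial estimator and tuning rule, and also estimators whose coefficients leave $\Theta$. The difficulty lies in finding the subspace $U$. For factor designs, Theorem 2 shows that once the column space of $L$ is supplied, one convex program is minimax up to a logarithmic factor.

## References

Aolaritei, L., Jordan, M. I., Pathak, R. and Ulichney, A. (2025), Revisiting mean estimation over $\ell_p$ balls: Is the MLE optimal? arXiv:2506.10354.

Berthet, Q. and Rigollet, P. (2013), Complexity theoretic lower bounds for sparse principal component detection. *Conference on Learning Theory.*

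Breiman, L. (1995), Better subset regression using the nonnegative garrote. *Technometrics,* **37**, 373–384.

Brennan, M. and Bresler, G. (2019), Optimal average-case reductions to sparse PCA: From weak assumptions to strong hardness. *Conference on Learning Theory.*

Brennan, M. and Bresler, G. (2020), Reducibility and statistical-computational gaps from secret leakage. *Conference on Learning Theory.*

Bresler, G., Park, S. M. and Persu, M. (2018), Sparse PCA from sparse linear regression. *Advances in Neural Information Processing Systems,* **31**.

Buhai, R.-D., Ding, J. and Tiegel, S. (2024), Computational-statistical gaps for improper learning in sparse linear regression. *Conference on Learning Theory.*

Candès, E. and Tao, T. (2007), The Dantzig selector: Statistical estimation when $p$ is much larger than $n$. *Ann. Statist.,* **35**, 2313–2351.

Davidson, K. R. and Szarek, S. J. (2001), Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces,* Vol. I, 317–366.

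Deshpande, A., Tulsiani, M. and Vishnoi, N. K. (2011), Algorithms and hardness for subspace approximation. *ACM-SIAM Symposium on Discrete Algorithms.*

Donoho, D. L. and Johnstone, I. M. (1994), Minimax risk over $l_p$-balls for $l_q$-error. *Probab. Theory and Related Fields,* **99**, 277–303.

Foucart, S. and Rauhut, H. (2013), *A Mathematical Introduction to Compressive Sensing.* Birkhäuser.

Juditsky, A. and Nemirovski, A. (2018), Near-optimality of linear recovery in Gaussian observation scheme under $\|\cdot\|_2^2$-loss. *Ann. Statist.,* **46**, 1603–1629.

Juditsky, A. and Nemirovski, A. (2020), On polyhedral estimation of signals via indirect observations. *Electron. J. Statist.,* **14**, 458–502.

Kelner, J., Koehler, F., Meka, R. and Rohatgi, D. (2024), Lasso with latents: Efficient estimation, covariate rescaling, and computational-statistical gaps. *Conference on Learning Theory.*

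Kneip, A. and Sarda, P. (2011), Factor models and variable selection in high-dimensional regression analysis. *Ann. Statist.,* **39**, 2410–2447.

Ma, Z. and Wu, Y. (2015), Computational barriers in minimax submatrix detection. *Ann. Statist.,* **43**, 1089–1116.

Mohammadi, L. and van de Geer, S., On nonnegative garrote estimator in a linear regression model. Manuscript, EURANDOM and ETH Zürich.

Neykov, M. (2026), Fast near-optimal estimation over symmetric norm balls. arXiv:2606.01554.

Zhang, L. (2013), Nearly optimal minimax estimator for high-dimensional sparse linear regression. *Ann. Statist.,* **41**, 2149–2175.

Zhang, Y., Wainwright, M. J. and Jordan, M. I. (2014), Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. *Conference on Learning Theory.*
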